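# Zero Residual Entropy without Overlap Order in a Spin System with a Given Hadamard Coupling

Claude

*Autonomous unpublished manuscript*

## Abstract

A spin system with a given coupling matrix is called disordered when two replicas have mean squared overlap $O(1/N)$, as independent spins do. We ask whether systems with couplings of Hadamard type also keep an extensive entropy when they are cooled. The restricted Boltzmann machine (RBM) with Sylvester–Hadamard weights is disordered at every temperature, with $N\,\mathbb E[q_{ab}^2]\le2$. We prove that it nevertheless freezes: in the thermodynamic limit its entropy per spin is $O(\log^4\beta/\beta)$. A gas of independent pairs has the same spectrum and the same form of covariance, and does not freeze. The difference is arithmetic. For every coupling matrix, exponentially many configurations near the spectral bound force a rational subspace of linear dimension and at most exponential height near the top of the spectrum. We also prove zero residual entropy for the Paley coupling, and for the sine model at the sizes where its crystal is known.

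## 1 Introduction

For a coupling drawn from an ensemble, a first moment bounds the number of configurations of low energy. For one given matrix there is nothing to average over. Anonymous (2026) studies this setting, with Hamiltonian $-\frac12x^\top Jx$ on $\{\pm1\}^N$, and relates the overlap $q_{ab}$ of two replicas to the spectrum of $J$. One test case there is an RBM with Hadamard weights, chosen because all its singular values are equal. Its order parameter is found to be flat in the system size just below $\beta=1/\lambda_1$ (Figure 7(a) of that paper).

For Sylvester's Hadamard matrices, symmetry keeps this order parameter bounded at *every* temperature (Proposition 4.1). So does this machine remain a liquid down to zero temperature, or does it freeze without the overlap noticing? In thermodynamic terms, does it obey the third law?

Our results are the following.

- For every $J$, exponentially many configurations with energy close to the spectral bound require a large rational subspace of small height. This subspace can be taken invariant under all symmetries of $J$ (Theorem 3.1 and Corollary 3.2).
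- No such subspace exists when the weight matrix is a large Sylvester matrix tensored with an arbitrary real matrix. The Sylvester machine has entropy per spin $O(\log^4\beta/\beta)$ as $N\to\infty$ (Theorem 3.4).
- The Paley coupling satisfies the same bound (Theorem 3.5). A different argument gives the third law for the sine model of Marinari et al. (1994) (Theorem 3.6).
- The Sylvester and Paley systems are disordered for all $\beta$. Yet two replicas that are made to agree on a random fraction $\beta^{-1/2}$ of the spins have overlap close to one when $\beta$ is large (Section 4).

To our knowledge, no entropy bound that vanishes with the temperature was known for any of these deterministic systems.

## 2 Setting

Let $J$ be a symmetric $N\times N$ matrix, scaled so that its top eigenvalue is $1$. The *deficit* of a configuration and the Gibbs measure are
$$\delta(x)=1-\frac{x^\top Jx}{N}\ge0,\qquad \mu_\beta(x)=\frac{e^{-\beta N\delta(x)/2}}{Z_\beta}.$$
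Write $\delta_0=\min_x\delta(x)$ and $\Omega(\eta)=\{x\in\{\pm1\}^N:\delta(x)\le\eta\}$. The overlap of two configurations is $q_{ab}=\langle x^a,x^b\rangle/N$. The letters $C$ and $c$ denote positive absolute constants.

Let $s(\beta)$ be the Shannon entropy of $\mu_\beta$ divided by $N$. The *residual entropy* of a sequence of couplings is
$$s_0=\lim_{\beta\to\infty}\limsup_{N\to\infty}s(\beta),$$
and the *third law* is the statement $s_0=0$.

In an RBM, $x=(\sigma,\tau)$ and $J=\left(\begin{smallmatrix}0&W\\W^\top&0\end{smallmatrix}\right)$. Put $M_k=\left(\begin{smallmatrix}1&1\\1&-1\end{smallmatrix}\right)^{\otimes k}$ and $n=2^k$. The *Sylvester machine* has $W=n^{-1/2}M_k$. The *dimer gas* has $W=I$ and $s_0=\frac12\log2$.

The order of the limits matters. If $W$ is proportional to $I+n^{-2}\mathbf 1\mathbf 1^\top$, there are only two ground states, but the energy differs from that of the dimer gas by $O(1)$, so $s_0=\frac12\log2$. Thus no count of ground states can prove the third law.

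A subspace $V\subset\mathbb R^N$ is *rational* if integer vectors span it. Its *height* $\operatorname{ht}(V)\ge1$ is the covolume of $V\cap\mathbb Z^N$ in $V$. A *symmetry* of $J$ is a signed permutation matrix that commutes with $J$, and $V$ is *invariant* if every symmetry preserves it. For a symmetric matrix $Q$, $\det(Q|_V)$ is the determinant of its quadratic form in an orthonormal basis of $V$.

## 3 The entropy

We begin with a general coupling. All proofs are in Appendix A.

**Theorem 3.1 (Entropy comes from a rational subspace).** *Let $\eta>0$, $T\ge8$ and $Q=I+(I-J)/\eta$. There is an invariant rational subspace $V$ such that*
$$\log|\Omega(\eta)|\le\dim V\cdot\log2+CN\,\frac{\log^2T}{T},\tag{1}$$
*and either $V=\{0\}$ or*
$$\operatorname{ht}(V)^2\det(Q|_V)<T^{\dim V}.\tag{2}$$

The entries of $J$ are arbitrary real numbers, so the rational structure is a conclusion of the theorem.

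**Corollary 3.2 (Inverse theorem).** *For every $a>0$ there is $T=T(a)$ with the following property, for all $N$, $J$ and $\eta$. If $|\Omega(\eta)|\ge e^{aN}$, there is an invariant rational subspace $V$ with*
$$\dim V\ge aN,\qquad \operatorname{ht}(V)\le T^{N/2},$$
*such that $z^\top Jz\ge(1-T^2\eta)\|z\|^2$ on a subspace of $V$ of at least half its dimension.*

In the dimer gas the subspace responsible is $\{\sigma=\tau\}$, of height $2^{N/4}$. The next lemma passes from counts to the Gibbs measure.

**Lemma 3.3.** *Let $a,b>0$. If $|\Omega(\eta)|\le e^{N(a+b\eta/8)}$ for all $\eta\ge0$, then*
$$s(\beta)\le2a+\frac{b\,\delta_0}{2}+\frac{\log4}{N}\qquad\text{for all }\beta\ge b.$$

A bound $|\Omega(\eta_1)|\le e^{aN}$ at a single $\eta_1$ gives the hypothesis with $b=8/\eta_1$. Hence a sequence with $\delta_0\to0$ can violate the third law only if the subspaces of Corollary 3.2 exist, with one value of $a$, for arbitrarily small $\eta$.

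### 3.1 Bipartite coupling

**Theorem 3.4 (Third law for Sylvester weights).** *Let $W=2^{-k/2}M_k\otimes A$, where $A$ is any real matrix of any size with $\|A\|_{\rm op}=1$. For $8\le T\le2^{\sqrt k/4}$ and $\beta\ge T$,*
$$\frac1N\log|\Omega(T^{-2})|\le C\,\frac{\log^2T}{T},\qquad s(\beta)\le C\,\frac{\log^4T}{T}+\frac{T\delta_0}{2}.\tag{3}$$
*For the Sylvester machine $\delta_0\to0$. Therefore*
$$\limsup_{N\to\infty}s(\beta)\le C\,\frac{\log^4\beta}{\beta}\quad(\beta\ge8),\qquad s_0=0.\tag{4}$$

The bounds (3) apply to every Hadamard matrix obtained by $k$ doublings from any seed, even if $k$ grows arbitrarily slowly with $N$.

*Proof sketch.* Take $\eta=T^{-2}$. An invariant subspace has directions that lie in a single layer and directions that link the two layers. A direction of the first kind gains no energy, and these directions contribute a factor $T$ each to $\det(Q|_V)$ on average. On the second kind, symmetry forces the link to be $M_k$ tensored with a rational matrix. The elementary divisors of $M_k$ are the numbers $2^j$, with binomial multiplicities. Their exponents are spread over a range of order $\sqrt k$, and no rational factor cancels them all. So these directions contribute $2^{\sqrt k/4}$ each to $\operatorname{ht}(V)^2$ on average, and (2) fails. □

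### 3.2 Paley and sine couplings

Let $p\equiv1\pmod4$ be prime, with quadratic character $\chi$. The Paley conference matrix $S$ is indexed by $\mathbb F_p\cup\{\infty\}$. Its entries are $S_{uv}=\chi(u-v)$, $S_{u\infty}=S_{\infty u}=1$ and $S_{\infty\infty}=0$, and $S^2=pI$. The *Paley coupling* is $J=S/\sqrt p$.

**Theorem 3.5 (Third law for the Paley coupling).** *The bounds (3) hold for $8\le T\le N$ and $\beta\ge T$. Moreover $\delta_0\to0$, so (4) holds.*

Here the top eigenspace contains no nonzero integer vector, so every configuration counted is only an approximate eigenvector.

The *sine model* has $J_{uv}=2p^{-1/2}\sin(2\pi uv/p)$ for $1\le u,v\le N$, where $p=2N+1$. It satisfies $J^2=I$.

**Theorem 3.6 (Third law for the sine model).** *Let $K\ge2$ be an integer and let $p\ge e^{2K}$ be prime. Then*
$$\frac1N\log|\Omega(e^{-5K})|\le C\,\frac{\log K}{K}.$$
*Along the primes $p\equiv3\pmod4$, $\limsup_N s(\beta)\le C\log\log\beta/\log\beta$ for all large $\beta$, so $s_0=0$.*

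*Remark 3.7.* We do not claim that these rates are sharp. If $\delta_0=0$ and $\|J\|_{\rm op}=1$, flipping at most $\eta N/8$ spins of a ground state stays within $\Omega(\eta)$. For small fixed $\eta$ and large even $k$, the Sylvester machine therefore satisfies
$$c\,\eta\log\frac1\eta\ \le\ \frac1N\log|\Omega(\eta)|\ \le\ C\sqrt\eta\,\log^2\frac1\eta .$$
The upper bounds are asymptotic, and say nothing at sizes that can be simulated.

## 4 The order parameter

The second moment of the overlap does not detect this loss of entropy.

**Proposition 4.1 (Disorder at every temperature).** *For the Sylvester machine, the Paley coupling and the dimer gas, and for every $\beta\ge0$, there is $e_\beta\in[0,1]$ such that $\mathbb E[xx^\top]=I+e_\beta J$. Two independent replicas satisfy*
$$N\,\mathbb E[q_{ab}^2]=1+e_\beta^2\le2 .$$

In particular, the order parameter of the Sylvester machine does not diverge at $\beta=1/\lambda_1$ or anywhere else.

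Pinning does detect the loss. Draw $t$ sites independently and uniformly, and draw $x^a\sim\mu_\beta$. Then draw $x^b$ from $\mu_\beta$ conditioned to agree with $x^a$ at those sites. Write $\mathbb E_t$ for the resulting expectation.

**Proposition 4.2 (Order under pinning).** *For every coupling,*
$$\mathbb E_t[q_{ab}]\ge1-\frac{N\,s(\beta)}{(t+1)\log2}.$$

In the dimer gas a pin affects only one pair, so $\mathbb E_t[q_{ab}]\le2t/N$. With $\beta\ge8$, $t=\lceil N/\sqrt\beta\rceil$ and $N\to\infty$, we obtain the following comparison.

| | Dimer gas | Sylvester and Paley |
|---|---|---|
| spectrum of $J$ | $\pm1$, equal multiplicities | $\pm1$, equal multiplicities |
| $N\,\mathbb E[q_{ab}^2]$ | at most $2$ | at most $2$ |
| residual entropy | $\frac12\log2$ | $0$ |
| pinned overlap | at most $2/\sqrt\beta$ | at least $1-C\log^4\beta/\sqrt\beta$ |

## 5 Related work

**Spectral conditions for a given coupling.** Eldan et al. (2022) prove fast relaxation when the spectral diameter of $\beta J$ is below one. Guo et al. (2026) need only that the top eigenvalue of the zero-diagonal matrix $(\tanh\beta J_{ij})$ is below one. Anonymous (2026) proves order when a delocalized outlier dominates a small bulk. Our couplings have no outlier, and our temperatures lie below the range of these criteria.

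**Deterministic glasses.** Marinari et al. (1994) introduced the sine model, found its Legendre crystal, and compared it with a random orthogonal model by replicas and simulation. Parisi & Potters (1995) derived its mean-field equations. The rigorous work that we know concerns random orthogonal couplings at high temperature (Fan & Wu, 2021) and message passing on semi-random matrices (Dudeja et al., 2022). The difference between residual entropy and ground-state degeneracy is discussed by Aizenman & Lieb (1981).

**Sign vectors preserved by an orthogonal matrix.** Aaronson & Nguyen (2016) study orthogonal matrices that keep an inverse-polynomial fraction of the cube inside the cube. Corollary 3.2 treats approximate solutions and any exponential number of them. For even $k$, the ground states of the Sylvester machine are the bent functions, and Potapov (2023) bounds their number by $2^{(11/32+o(1))n}$. A subexponential bound is contained in (3), but exact ground states can be handled with the existing reverse Minkowski theorem, and they are not our subject. Our subject is a deficit that stays positive as $N\to\infty$.

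**Reverse Minkowski theorems.** Regev & Stephens-Davidowitz (2024) bound the number of short vectors in a lattice with no dense sublattice, with a loss of $\log N$ in the length scale. The loss has since been reduced to $\sqrt{\log N}$; see Letwin et al. (2026). At fixed temperature we need a length scale independent of $N$. Lemma A.2 provides one by following the proof of Regev and Stephens-Davidowitz with a different input from convex geometry. The subspace in Theorem 3.1 is a term of the canonical filtration of Stuhler (1976) and Grayson (1984).

**Pinning and sums of dilates.** Proposition 4.2 is the chain-rule argument behind the pinning lemma (Montanari, 2008). Random pinning is a standard probe of glasses (Cammarota & Biroli, 2012). The proof of Theorem 3.6 uses the principle that sums of generic dilates are large, as in Konyagin & Łaba (2006).

## 6 Conclusion

The Sylvester and Paley systems are disordered at all temperatures in the sense of the overlap, and they still lose all their entropy as the temperature goes to zero. When the spectral bound is asymptotically attained, positive residual entropy requires a rational subspace of small height, and the spectrum does not reveal whether one exists.

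Three questions remain. The first is whether Theorem 3.4 extends to all Hadamard matrices; Corollary 3.2 reduces this to a lower bound on heights. The second is the true exponent in Remark 3.7. The third is the location and order of the freezing transition, which our bounds do not determine.

## A Proofs

### A.1 Organization of the proofs

Appendix A.2 counts lattice points, and Appendix A.3 applies the count to a general coupling. Appendices A.4 and A.5 exclude (2) for the Sylvester and Paley couplings. Appendix A.6 uses only Lemma 3.3.

Besides the classical theorems of Brunn–Minkowski, Urysohn, Anderson and Mahler, we use the following results. Here $\mathcal K\subset\mathbb R^d$ is an origin-symmetric convex body, ellipsoids are centered, and $G$ is a standard Gaussian vector.

**(F1)** (Pisier, 1989, Chapter 7.) There is an absolute constant $C_0$ such that every $\mathcal K$ has an ellipsoid $E$ with the following property. For all $R\ge1$, $\mathcal K$ is covered by at most $e^{C_0d/R}$ translates of $RE$, and $E$ by at most $e^{C_0d/R}$ translates of $R\mathcal K$.

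**(F2)** (Figiel, Tomczak-Jaegermann and Pisier; see Pisier, 1989, Chapters 2–3.) If $E\subset\mathcal K\subset\rho E$ for an ellipsoid $E$, then some linear map $P$ of determinant $1$ satisfies
$$\mathbb E\|G\|_{P\mathcal K}\cdot\mathbb E\sup_{y\in P\mathcal K}\langle G,y\rangle\le Cd\log(1+\rho).$$

**(F3)** (Cordero-Erausquin et al., 2004.) For diagonal $B$, and hence for symmetric $B$, the function $t\mapsto\mathbb P(G\in e^{tB}\mathcal K)$ is log-concave.

**(F4)** (Stuhler, 1976; Grayson, 1984.) Two sublattices of a lattice satisfy $\det(L_1\cap L_2)\det(L_1+L_2)\le\det L_1\det L_2$. Only finitely many sublattices have determinant below a given bound. Here $\det$ is the covolume in the span, and $\det\{0\}=1$.

**(F5)** (Schmidt, 2019.) As $k\to\infty$, $\min_{\tau\in\{\pm1\}^n}\|n^{-1/2}M_k\tau\|_\infty\to1$.

**(F6)** (Weil's bound.) If $f\in\mathbb F_p[t]$ has degree $r\ge1$ and distinct roots, then $|\sum_t\chi(f(t))|\le(r-1)\sqrt p$.

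### A.2 Lattice points at a scale independent of the dimension

Fix $R\ge2$. Let $\gamma$ be the law of $\varsigma G$ in any dimension, where $\varsigma=1/(C_1\log R)$ and $C_1$ is a large absolute constant. Let $\phi$ be its density.

**Lemma A.1.** *If $\operatorname{vol}\mathcal K=1$, then $\gamma(P\mathcal K)\ge\frac12e^{-C_0d/R}$ for some $P$ of determinant $1$.*

*Proof.* Take $E$ from (F1). As in Milman's isomorphic symmetrization, put
$$\mathcal K'=(\mathcal K\cap RE)+R^{-1}E .$$
By Brunn–Minkowski and symmetry, $\operatorname{vol}(\mathcal K\cap(y+RE))$ is largest at $y=0$. The first covering in (F1) therefore gives $\operatorname{vol}\mathcal K'\ge e^{-C_0d}$.

Since $R^{-1}E\subset\mathcal K'\subset2RE$, (F2) applies to $\mathcal K'$ with $\rho=2R^2$. By Urysohn's inequality, the second factor in (F2) is at least $cd(\operatorname{vol}\mathcal K')^{1/d}$. Hence $\mathbb E\|G\|_{P\mathcal K'}\le C\log R$. For $C_1$ large, Markov's inequality gives $\mathbb P(2\varsigma G\in P\mathcal K')\ge\frac12$.

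By the second covering in (F1), $\mathcal K'\subset\mathcal K+R^{-1}E$ is covered by at most $e^{C_0d/R}$ translates of $2\mathcal K$. By Anderson's inequality, each translate of $2P\mathcal K$ contains $2\varsigma G$ with probability at most $\gamma(P\mathcal K)$. □

A lattice is *weakly stable* if all its sublattices have determinant at least $1$. For a primitive sublattice $L'\subset L$, the quotient $L/L'$ is the projection of $L$ orthogonally to $L'$. Its sublattices are the $L''/L'$ with $L'\subset L''\subset L$, and $\det(L''/L')=\det L''/\det L'$.

**Lemma A.2.** *If $L$ is weakly stable of rank $d$, then for all $h\ge0$ and $R\ge2$,*
$$\log|\{y\in L:\|y\|^2\le h\}|\le C\,(h\log^2R+d/R).$$

*Proof.* Let $\mathcal V(L)$ be the Voronoi cell of $L$, and put $g(L)=\gamma(\mathcal V(L))$. For every fundamental domain $\mathcal F$,
$$g(L)=\int_{\mathcal F}\max_{y\in L}\phi(z+y)\,dz\ \ge\ \gamma(\mathcal F).\tag{5}$$
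We first prove by induction on $d$ that
$$g(L)\ge e^{-C_0d/R}.\tag{6}$$

*Step 1: split lattices.* Call $L$ split if it has a sublattice $L'$ of determinant $1$ and of rank strictly between $0$ and $d$. Such an $L'$ is primitive, and both $L'$ and $L/L'$ are weakly stable. The set $\mathcal V(L')\times\mathcal V(L/L')$ is a fundamental domain of $L$. So (5) gives $g(L)\ge g(L')g(L/L')$, and (6) follows by induction.

*Step 2: reduction to a local minimum.* Shrinking $L$ decreases $g$. We can shrink it, keeping it weakly stable, until it is split or has determinant $1$. The weakly stable lattices of determinant $1$ form a compact set by Mahler's theorem, and $g$ is continuous by (5). It therefore suffices to treat a minimizer $L$ of $g$ on this set, and we may assume that it is not split.

By the finiteness in (F4), the nonzero sublattices of lower rank then have determinants bounded away from $1$. Hence $e^{tB}L$ is weakly stable for every traceless symmetric $B$ and all small $t$.

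*Step 3: the cell is isotropic.* Write $\mathcal V=\mathcal V(L)$. By (5),
$$g(e^{tB}L)=\int_{\mathcal V}\max_{y\in L}\phi\big(e^{tB}(z+y)\big)\,dz .$$
For $z$ in the interior of $\mathcal V$ and small $t$, the maximum is attained at $y=0$. The difference quotients are bounded, because $\min_y\|e^{tB}(z+y)\|$ is within a factor $e^{|t|\|B\|}$ of $\|z\|$. By dominated convergence, the derivative at $t=0$ is $-\varsigma^{-2}\int_{\mathcal V}z^\top Bz\,d\gamma$. It vanishes by minimality. So $\int_{\mathcal V}zz^\top d\gamma$ is a multiple of the identity.

*Step 4: proof of (6).* Since $\mathcal V=-\mathcal V$, the same holds for the product $\mathcal V^j\subset\mathbb R^{dj}$. Thus $t\mapsto\gamma(e^{tB}\mathcal V^j)$ has derivative zero at $t=0$, for every traceless symmetric $B$. By (F3) this point is a global maximum, as observed by Bobkov (2011). Polar decomposition gives $\gamma(\mathcal V^j)\ge\gamma(P\mathcal V^j)$ whenever $\det P=1$.

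Since $\operatorname{vol}\mathcal V^j=1$, Lemma A.1 yields $g(L)^j\ge\frac12e^{-C_0dj/R}$. Letting $j\to\infty$ proves (6).

*Step 5: counting.* Return to an arbitrary weakly stable $L$ with cell $\mathcal V$. As in Chung et al. (2013), the symmetry of $\mathcal V$ gives $\gamma(y+\mathcal V)\ge e^{-\|y\|^2/2\varsigma^2}\gamma(\mathcal V)$. The translates tile space, so
$$\sum_{y\in L}e^{-\|y\|^2/2\varsigma^2}\le\frac1{g(L)}\le e^{C_0d/R}.$$
Each point with $\|y\|^2\le h$ contributes at least $e^{-h/2\varsigma^2}$ to the sum. □

### A.3 General coupling

*Proof of Theorem 3.1.* Let $L=(Q/T)^{1/2}\mathbb Z^N$. Among its sublattices of least determinant, with $\{0\}$ allowed, let $L_0$ have least rank. It is primitive, since saturation lowers the determinant of a sublattice that is not.

It is also unique. If $L_0'$ were another choice, (F4) would make $L_0\cap L_0'$ a minimizer. The intersection would then have the same rank as both, so $L_0=L_0'$ by primitivity. A symmetry of $J$ commutes with $Q$, so it is an isometry of $L$ and preserves $L_0$.

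Write $L_0=(Q/T)^{1/2}(V\cap\mathbb Z^N)$ with $V$ rational. Then $V$ is invariant, and
$$(\det L_0)^2=\operatorname{ht}(V)^2\det(Q|_V)\,T^{-\dim V}.$$
If $V\neq\{0\}$, then $\det L_0<1$ by the choice of rank, which is (2).

By minimality, $L/L_0$ is weakly stable. Each $x\in\Omega(\eta)$ has $x^\top Qx=N(1+\delta(x)/\eta)\le2N$, so its image in $L/L_0$ has squared length at most $2N/T$. Lemma A.2 with $R=T$ bounds the number of images by $\exp(CN\log^2T/T)$.

Configurations with the same image lie in one translate of $V$. Some $\dim V$ coordinates determine the points of a translate, so it contains at most $2^{\dim V}$ configurations. This gives (1). □

*Proof of Corollary 3.2.* Choose $T\ge8$ with $C\log^2T/T\le a(1-\log2)$. Then (1) gives $\dim V\ge aN$, so (2) holds. Since $Q\succeq I$, both factors on the left of (2) are at least $1$, and so each is below $T^{\dim V}$. This bounds the height. It also shows that at least half of the eigenvalues of $Q|_V$ are at most $T^2$. On the span of their eigenvectors, $z^\top(I-J)z\le\eta T^2\|z\|^2$. □

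*Proof of Lemma 3.3.* The entropy is nonincreasing in $\beta$, so take $\beta=b$. By Jensen's inequality,
$$Ns(b)=2\,\mathbb E\log\mu_b(x)^{-1/2}\le2\log\sum_x\mu_b(x)^{1/2}=2\log Z_{b/2}-\log Z_b .$$
Finally, $Z_b\ge e^{-bN\delta_0/2}$ and
$$Z_{b/2}=\int_0^\infty\frac{bN}{4}\,e^{-bN\eta/4}\,|\Omega(\eta)|\,d\eta\le2e^{aN}.\qquad\square$$

### A.4 Sylvester weights: proof of Theorem 3.4

Let $A$ have size $r_1\times r_2$, and write $M=M_k$. View $\sigma$ and $\tau$ as matrices of sizes $n\times r_1$ and $n\times r_2$. Then $x^\top Jx=2n^{-1/2}\operatorname{tr}(\sigma^\top M\tau A^\top)$.

Let $X=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ and $Z=\left(\begin{smallmatrix}1&0\\0&-1\end{smallmatrix}\right)$. Let $\mathcal P$ consist of the matrices $\pm g_1\otimes\dots\otimes g_k$ with $g_i\in\{I,X,Z,XZ\}$. These are signed permutation matrices, and they span all $n\times n$ matrices. Conjugation by $M_1$ exchanges $X$ and $Z$, so $M^{-1}\mathcal PM=\mathcal P$. Each $g\in\mathcal P$ therefore gives a symmetry
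$$(\sigma,\tau)\mapsto(g\sigma,\ M^{-1}gM\tau).\tag{7}$$

**Lemma A.3.** *Let $V$ be an invariant rational subspace. Let $d_1$ and $d_2$ be the dimensions of its intersections with the two layers $\{\tau=0\}$ and $\{\sigma=0\}$. Then*
$$\log_2\operatorname{ht}(V)^2\ge\frac{\sqrt k}{4}\,(\dim V-d_1-d_2).$$

*Proof. Step 1: the form of $V$.* On the $n\times(r_1+r_2)$ matrix $(\sigma,M\tau)$, the map (7) is left multiplication by $g$. Since $\mathcal P$ spans all matrices, there is a subspace $U\subset\mathbb R^{r_1}\oplus\mathbb R^{r_2}$ such that
$$V=\{(\sigma,\tau):\text{every row of }(\sigma,M\tau)\text{ lies in }U\}.$$
The subspace $U$ is rational because $V$ and $M$ are.

Let $U_i$ be the intersection of $U$ with $\mathbb R^{r_i}$, and let $\bar U_i$ be its projection onto $\mathbb R^{r_i}$. Modulo $U_1\oplus U_2$, the space $U$ is the graph of a rational isomorphism $\Theta:\bar U_2/U_2\to\bar U_1/U_1$. If $m$ is the rank of $\Theta$, then $\dim V-d_1-d_2=nm$.

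Thus $(\sigma,\tau)\in V$ exactly when the rows of $\sigma$ lie in $\bar U_1$, the rows of $\tau$ lie in $\bar U_2$, and their classes satisfy $[\sigma]=(M\otimes\Theta)[\tau]$.

*Step 2: diagonal form.* The integer points of $\bar U_i$ project to a lattice $\Gamma_i$ of full rank in $\bar U_i/U_i$. By the Smith normal form, $\Theta=\operatorname{diag}(t_1,\dots,t_m)$ in suitable bases of $\Gamma_1$ and $\Gamma_2$, with nonzero rationals $t_j$. The Smith form of $M_1$ is $\operatorname{diag}(1,2)$. So in suitable bases of $\Gamma_1^n$ and $\Gamma_2^n$, the map $M\otimes\Theta$ is diagonal with entries
$$2^{|w|}t_j=\frac{a_{wj}}{b_{wj}},\qquad w\in\{0,1\}^k,\quad j\le m.$$
Here $|w|$ is the number of ones in $w$, and the fractions are in lowest terms.

*Step 3: two bounds on the height.* Let $\Lambda=V\cap\mathbb Z^N$. Let $\pi$ be the projection onto the $\tau$ layer, and put $\Lambda_1=\Lambda\cap\ker\pi$. The contraction $\pi$ maps $\Lambda/\Lambda_1$ onto $\pi\Lambda$, which has the same rank. Hence
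$$\operatorname{ht}(V)=\det\Lambda_1\cdot\det(\Lambda/\Lambda_1)\ge\det(\pi\Lambda).$$
An integer $\tau\in\pi V$ belongs to $\pi\Lambda$ exactly when $(M\otimes\Theta)[\tau]\in\Gamma_1^n$. So $\pi\Lambda$ has index $\prod|b_{wj}|$ in a lattice of integer vectors, and $\operatorname{ht}(V)\ge\prod|b_{wj}|$. Exchanging the layers gives $\operatorname{ht}(V)\ge\prod|a_{wj}|$.

*Step 4: the spread of the exponents.* Let $v_j$ be the 2-adic valuation of $t_j$. Then $\log_2|a_{wj}b_{wj}|\ge\big||w|+v_j\big|$. For uniform $w$, the variable $Y=|w|-k/2$ has median $0$. Therefore
$$\log_2\operatorname{ht}(V)^2\ge\sum_{j}\sum_w\big||w|+v_j\big|\ge nm\,\mathbb E|Y| .$$
Since $\mathbb EY^2=k/4$ and $\mathbb EY^4\le3k^2/16$, Hölder's inequality gives $\mathbb E|Y|\ge(\mathbb EY^2)^{3/2}(\mathbb EY^4)^{-1/2}\ge\sqrt k/4$. □

*Proof of Theorem 3.4.* Apply Theorem 3.1 with $\eta=T^{-2}$. We have $Q\succeq I$, and $z^\top Qz=(1+T^2)\|z\|^2$ when $z$ lies in one layer. By the min–max principle, at least $\max(d_1,d_2)$ eigenvalues of $Q|_V$ exceed $T^2$. So $\det(Q|_V)\ge T^{d_1+d_2}$.

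Lemma A.3 gives $\operatorname{ht}(V)^2\ge T^{\dim V-d_1-d_2}$. Hence (2) fails, $V=\{0\}$, and (1) is the first bound in (3).

For the second bound, take any $\eta\ge0$. If $\eta\le1/64$, use the first bound with $\min(T,\eta^{-1/2})$ in place of $T$. Otherwise use $|\Omega(\eta)|\le2^N$. In both cases,
$$\frac1N\log|\Omega(\eta)|\le C\Big(\frac1T+\sqrt\eta\Big)\log^2T\le C'\,\frac{\log^4T}{T}+\frac{T\eta}{8},$$
where the last step is the inequality of arithmetic and geometric means. Lemma 3.3 with $b=T\le N$ completes (3).

For the Sylvester machine, taking $\sigma$ to be the sign of $W\tau$ gives
$$1-\delta_0=\max_\tau\frac{\|W\tau\|_1}{n}\ge\max_\tau\frac1{\|W\tau\|_\infty},$$
because $n=\|W\tau\|_2^2\le\|W\tau\|_1\|W\tau\|_\infty$. For even $k$, $W$ fixes $(1,1,1,-1)^{\otimes k/2}$, so $\delta_0=0$. For odd $k$, (F5) gives $\delta_0\to0$. Taking $T=\beta$ and $k\to\infty$ proves (4). □

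### A.5 Paley coupling: proof of Theorem 3.5

*Step 1: symmetries.* Put $f_u=(u,1)$ and $f_\infty=(1,0)$ in $\mathbb F_p^2$, so that $S_{uv}=\chi(\det(f_u,f_v))$. For $g\in SL_2(\mathbb F_p)$, write $gf_u=\alpha_uf_{\pi(u)}$. Then $S_{uv}=\chi(\alpha_u)\chi(\alpha_v)S_{\pi(u)\pi(v)}$, so $g$ defines a symmetry.

The permutations $\pi$ act transitively on ordered pairs of distinct indices. A matrix that commutes with all symmetries is therefore determined by one diagonal entry and one off-diagonal entry. So it has the form $aI+bS$.

*Step 2: the count.* The orthogonal projection onto an invariant rational subspace equals $aI+bS$ with $a$ and $b$ rational. Its eigenvalues $a\pm b\sqrt p$ lie in $\{0,1\}$, so $b=0$. Thus $V$ is $\{0\}$ or $\mathbb R^N$.

For $\eta=T^{-2}$ we have $\det Q=(1+2T^2)^{N/2}\ge T^N$, so $\mathbb R^N$ violates (2). Now (3) follows as in Appendix A.4.

*Step 3: trial configurations.* Fix $\varepsilon>0$. On $(\mathbb R/\mathbb Z)^j$ let $F(t)=\prod_{i\le j}\operatorname{sgn}\cos2\pi t_i$. The frequencies $\nu\in\mathbb Z^j$ with some coordinate equal to $\pm1$ carry Fourier mass $1-(1-8/\pi^2)^j$. Choose $j$ and a finite set $\mathcal N=-\mathcal N$ of such frequencies with $\sum_{\nu\in\mathcal N}|\hat F(\nu)|^2\ge1-\varepsilon$. For large $p$, two elements of $\mathcal N$ are proportional modulo $p$ only if they agree up to sign.

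Let $a$ be uniform in $\mathbb F_p^j$. Put $x_v=F(va/p)$, $x_\infty=1$ and $\hat x(\xi)=p^{-1}\sum_{v\in\mathbb F_p}x_ve^{-2\pi iv\xi/p}$. Parseval's identity and Gauss's evaluation of the quadratic sum give
$$\sum_\xi|\hat x(\xi)|^2=1,\qquad\frac{x^\top Jx}{N}=\sum_\xi\chi(\xi)|\hat x(\xi)|^2+o(1).\tag{8}$$

For fixed $\nu$, the coefficient $\hat x(\nu\cdot a)$ is the average of $F(t)e^{-2\pi i\nu\cdot t}$ over the points $va/p$. For a fixed trigonometric polynomial, such an average equals the integral with probability $1-O(1/p)$. The expected error from replacing the function by a trigonometric polynomial is bounded by a Riemann sum for their $L^1$ distance, plus $O(1/p)$. Hence $\hat x(\nu\cdot a)\to\hat F(\nu)$ in probability. The values $\nu\cdot a$ for $\nu\in\mathcal N$ are also distinct with probability $1-O(1/p)$.

*Step 4: choosing the signs.* Take any nonempty set of pairwise nonproportional $\nu\in\mathcal N$. Write $a=a'+ta''$, with $a',a''\in\mathbb F_p^j$ and $t\in\mathbb F_p$ independent and uniform. With probability $1-O(1/p)$, the polynomial $\prod_\nu\nu\cdot(a'+ta'')$ in $t$ has full degree and distinct roots. By (F6), $\mathbb E\prod_\nu\chi(\nu\cdot a)\to0$.

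Since $\chi(-1)=1$, the probability that $\chi(\nu\cdot a)=1$ for all $\nu\in\mathcal N$ tends to $2^{-|\mathcal N|/2}>0$. For large $p$, some $a$ has this property together with those of Step 3. For this $a$, (8) gives $\delta(x)\le2\varepsilon+o(1)$. Hence $\delta_0\to0$. □

### A.6 Sine model: proof of Theorem 3.6

Extend each configuration to an odd function on $\mathbb Z/p\mathbb Z$, and put $\omega=e^{2\pi i/p}$. Then
$$p^{-1/2}\sum_vx(v)\,\omega^{v\xi}=i\,(Jx)_\xi\quad(1\le\xi\le N),\qquad\|Jx-x\|^2=2N\delta(x).\tag{9}$$
Let $\varepsilon=3^{-K}/K$ and $\eta=e^{-5K}$. Then $1/p\le\varepsilon$ and $\eta\le\varepsilon^2/K^3$.

*Step 1: choosing shifts.* Given residues $a_1,\dots,a_K$, call $\xi\in\{1,\dots,N\}$ *bad* if $|\sum_jz_j\omega^{a_j\xi}|\le\varepsilon$ for some nonzero $z\in\{0,\pm1\}^K$.

A disc of radius $\varepsilon$ contains at most $p\varepsilon/2+1\le2p\varepsilon$ of the $p$-th roots of unity. For independent uniform shifts, a given pair $(\xi,z)$ therefore satisfies the inequality with probability at most $2\varepsilon$. So we can fix shifts for which at most $2\cdot3^K\varepsilon N=2N/K$ indices are bad.

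*Step 2: a sum of shifts nearly determines its terms.* Map $(x^1,\dots,x^K)\in\Omega(\eta)^K$ to the function $v\mapsto\sum_jx^j(v-a_j)$. There are at most $(2K+1)^p$ images.

Suppose that $(x^j)$ and $(y^j)$ have the same image, and put $z^j=(x^j-y^j)/2$. By (9), $\sum_j\omega^{a_j\xi}(Jz^j)_\xi=0$ for every $\xi$, and $\|Jz^j-z^j\|\le\sqrt{2N\eta}$. Hence
$$\sum_{\xi=1}^N\Big|\sum_jz^j_\xi\,\omega^{a_j\xi}\Big|^2\le2K^2N\eta\le\frac{2N\varepsilon^2}{K}.$$
An index that is not bad, and at which the tuples differ, contributes more than $\varepsilon^2$ to this sum. So the tuples differ at no more than $4N/K$ indices.

*Step 3: counting.* Fix one tuple in a fiber. Any other is specified by a set of at most $4N/K$ indices and by $K$ signs at each of them. A fiber thus has at most $2^N2^{4N}$ elements, and
$$|\Omega(\eta)|^K\le(2K+1)^p\,2^{5N}.$$
This is the first claim.

If $p\equiv3\pmod4$, then $\chi$ is odd and its Gauss sum is $i\sqrt p$. By (9), $x=\chi$ satisfies $Jx=x$. This is the crystal of Marinari et al. (1994), and it gives $\delta_0=0$. Apply Lemma 3.3 with $b=8e^{5K}$ and $K=\lfloor\frac15\log(\beta/8)\rfloor$. □

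### A.7 The order parameter

*Proof of Proposition 4.1.* The matrix $\Sigma=\mathbb E[xx^\top]$ has unit diagonal and commutes with every symmetry. For the Paley coupling, Step 1 of Appendix A.5 gives $\Sigma=I+e_\beta J$.

For the Sylvester machine, (7) shows that $\Sigma_{\sigma\sigma}$, $\Sigma_{\tau\tau}$ and $\Sigma_{\sigma\tau}M^{-1}$ commute with $\mathcal P$. They are therefore scalar, which gives the same form. For the dimer gas the form holds with $e_\beta=\tanh\beta$.

In each case $J^2=I$ and $\operatorname{tr}J=0$, so $e_\beta=\mathbb E[x^\top Jx]/N$. This quantity vanishes at $\beta=0$, is nondecreasing in $\beta$, and is at most $1$. Finally, $N\,\mathbb E[q_{ab}^2]=\|\Sigma\|_F^2/N=1+e_\beta^2$. □

*Proof of Proposition 4.2.* Let $i_1,\dots,i_{t+1}$ be independent uniform sites, and let $x\sim\mu_\beta$. Let $h_j$ be the conditional entropy of $x_{i_{j+1}}$ given all the sites and the values $x_{i_1},\dots,x_{i_j}$.

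The sites are exchangeable and conditioning reduces entropy, so $h_0\ge\dots\ge h_t$. By the chain rule, $\sum_jh_j\le Ns(\beta)$. Hence $h_t\le Ns(\beta)/(t+1)$.

Let $\bar x$ be the conditional mean of $x_{i_{t+1}}$ under the conditioning that defines $h_t$. The replicas are independent given the pins, so $\mathbb E_t[q_{ab}]=\mathbb E[\bar x^2]$. A sign with mean $\bar x$ has entropy
$$\log2-\sum_{j\ge1}\frac{\bar x^{2j}}{2j(2j-1)}\ge(1-\bar x^2)\log2 .$$
Therefore $1-\mathbb E_t[q_{ab}]\le h_t/\log2$. □
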